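# A Polynomial-Time Algorithm for the Two-Stage Knapsack Problem with Two Variables

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A knapsack is partly filled, one of a list of scenarios then fixes its capacity and the values of the items, and the filling is completed. The integer weights of the items are the same in all scenarios. For two kinds of items, an optimal plan is found in time polynomial in the number of scenarios and the binary length of the data. The algorithm extends to scenario trees with any fixed number of nonterminal nodes. The problem is shown to be NP-complete for two kinds of items and three stages, and for three kinds and two stages. This determines its complexity for every fixed number of kinds and stages.

KEY WORDS AND PHRASES: knapsack problem, stochastic integer programming, polynomial-time algorithm, continued fractions, NP-completeness

## 1. *Introduction*

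We study a knapsack that is filled in stages. The possible courses of events form a rooted tree with $m$ nodes, and $X_v\in\mathbb Z^n$ gives the contents of the knapsack at node $v$:

$$
\begin{aligned}
\text{maximize}\quad&\sum_v c_v\cdot X_v\\
\text{subject to}\quad&a\cdot X_v\le b_v,\quad X_v\ge0\quad\text{for every }v,\\
\text{and}\quad&X_v\ge X_u\quad\text{whenever }v\text{ is a child of }u.
\end{aligned}\tag{1}
$$

The weights $a_i>0$, the capacities $b_v\ge0$, and the entries of the profit vectors $c_v$ are integers written in binary. Probabilities are absorbed in the $c_v$. We call $n$ the number of *variables*, and the number of levels of the tree the number of *stages*. A node with children is an *inner* node.

An item added at $v$ earns the sum of its profits over the subtree of $v$. Replacing negative sums by zero does not change the optimum value. Thus (1) is equivalent to the model in which each node offers a nonnegative price for the items added there.

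For one node and two variables, Hirschberg and Wong [7] gave a polynomial-time algorithm based on continued fractions. Kannan [8] extended the result to more constraints. Lenstra [10] then showed that integer programs with any fixed number of unknowns can be solved in polynomial time, after which two variables no longer seemed exceptional. However, the continued fraction in [7] depends only on the weights, and not on the capacity or the profits. We ask whether one expansion can serve arbitrarily many knapsacks that must share their initial contents. This is (1) with two variables and two stages. It has $2m$ unknowns, so Lenstra's theorem gives no polynomial bound.

General methods for two-stage integer programs [3, 6] need small coefficients in the second stage. The closest result known to us that permits large ones is due to Chen, Chen, and Zhang [2]. It covers a repeated block with one more column than its rank, whereas our block $(a_1,a_2,1)$ has two more. When each scenario has its own weight, even sums of simple roundings are NP-hard to optimize [4]. For a path and individually listed items, the counterpart of (1) is the incremental knapsack problem, for which approximation algorithms are known [1].

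We answer the question affirmatively, and do so for every fixed number of inner nodes (Theorem 2). We then show that either a third stage or a third variable makes the problem NP-complete (Theorems 3 and 4).

## 2. *Preliminary Results*

In this section and the next, $n=2$, $a_1\ge a_2$, $m\ge2$, and there are $g$ inner nodes.

We may assume $c_v\ge0$ at every leaf. Indeed, a coordinate with negative profit will equal that of the parent, so its profit can be transferred to the parent. We also give each inner node $u$ an extra leaf of capacity $b_u$ and profit zero, which makes the constraint at $u$ redundant. There are now $m$ leaves. Let $\beta_u$ be the least capacity of a leaf whose parent is $u$, and put

$$
G_v(x)=\max\{c_v\cdot y: y\in\mathbb Z^2,\ y\ge x,\ a\cdot y\le b_v\},\qquad
\Phi_u(x)=c_u\cdot x+\sum_v G_v(x),
$$

the sum being over the leaves whose parent is $u$. Each $G_v(x)$ can be evaluated by the algorithm of [7]. We call $b_v-a\cdot y$ the *slack* of $y$.

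A *plan* $X$ assigns a vector $X_u$ to each inner node. It is *feasible* if these vectors are nonnegative, satisfy the order constraints, and have $a\cdot X_u\le\beta_u$. Its value is $\Phi(X)=\sum_u\Phi_u(X_u)$. Order the feasible plans by value, breaking ties lexicographically, and let $X^*$ be the greatest.

Start the Euclidean algorithm with $r_{-1}=a_1$, $r_0=a_2$, $h_{-1}=(1,0)$, $h_0=(0,1)$, and set

$$
r_{k+1}=r_{k-1}-\lfloor r_{k-1}/r_k\rfloor r_k,\qquad
h_{k+1}=h_{k-1}+\lfloor r_{k-1}/r_k\rfloor h_k
$$

until $r_K=0$. Then $K=O(1+\log a_2)$. Write $z_k=(-h_{k1},h_{k2})$ and $H_k=a\cdot h_k$. The vectors $z_{k-1},z_k$ form a basis of $\mathbb Z^2$, and $a\cdot z_k=(-1)^kr_k$. For $k\ge1$ we have $h_k\ge h_{k-1}$ and $h_k\ge(1,1)$. Since $a_1h_{k1}$ and $a_2h_{k2}$ differ by $r_k<a_2$,

$$
H_k\le3a_ih_{ki}\qquad(k\ge1,\ i=1,2).\tag{2}
$$

The following facts are classical; compare Theorem 1 of [7].

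LEMMA 1. *Let $1\le k\le K$ and $i\in\{1,2\}$.*

*(a) If $w\in\mathbb Z^2$ is nonzero and $|a\cdot w|<r_{k-1}$, then $|w_i|\ge h_{ki}$.*

*(b) For every integer $b$, any $2h_{ki}$ consecutive integers include the $i$th coordinate of some $y\in\mathbb Z^2$ with $0\le b-a\cdot y<r_{k-1}$.*

PROOF. Write $w=\lambda z_{k-1}+\lambda'z_k$. The inequality $|\lambda r_{k-1}-\lambda'r_k|<r_{k-1}$ forces $\lambda=0$ or $\lambda\lambda'>0$. This gives (a).

The strip in (b) contains a multiple of $z_{k-1}$. Together with any $y$, it contains $y+z_k$ or $y+z_k+z_{k-1}$, and likewise $y-z_k$ or $y-z_k-z_{k-1}$. We can therefore move the $i$th coordinate indefinitely in either direction, in steps of at most $2h_{ki}$. □

For $1\le k\le K+1$, call an integer a *$k$-mark on axis $i$* if it equals $y_i$ for some $y\in\mathbb Z^2$ and some leaf $v$ with

$$0\le b_v-a\cdot y<r_{k-1}.$$

Cutting the nonnegative integers immediately after each $k$-mark produces the *$k$-intervals* of that axis. For $k\le K$, Lemma 1 shows that each interval has at most $2h_{ki}$ elements, and that the marks of any one leaf are at least $h_{ki}$ apart. This construction adapts the familiar device of inducing a rotation on shorter and shorter intervals [12].

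A *$k$-box* is a product of two $k$-intervals, one from each axis. Its *bottom* and *top* are its least and greatest points. There are no $(K+1)$-marks, so the only $(K+1)$-box is the whole quadrant, whose top we take to be $(\infty,\infty)$.

A *$k$-cell* is a set of plans obtained by prescribing a $k$-box for each inner node. It is *live* if it contains a feasible plan. Since all nodes use the same intervals, a cell is live exactly when its *bottom plan*, made of the bottoms of its boxes, is feasible.

There may be exponentially many live cells, so we sort them into types. Fix $k$ with $1\le k\le K$, and let

$$
\Gamma=\{a\cdot w: w\in\mathbb Z^2,\ |w_i|\le9h_{ki}\text{ for at least one }i\}.
$$

Put integers $\theta,\theta'$ in the same *class* if

$$
\theta+\gamma\le b_v\iff\theta'+\gamma\le b_v
\qquad\text{for all }\gamma\in\Gamma\text{ and all leaves }v.
$$

By Lemma 1(a), any $r_{k-1}$ consecutive integers include at most 38 members of $\Gamma$. Hence any $r_{k-1}$ consecutive integers meet $O(m)$ classes.

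The *type at $u$* of a $k$-box with top $e$ consists of:

(i) its two side lengths;

(ii) the classes of $\theta_1=a_1e_1\bmod a_2$ and $\theta_2=a_2e_2\bmod a_1$;

(iii) the word "far" if $a\cdot e+H_k\le\beta_u$, and the class of $a\cdot e$ otherwise.

The *type of a cell* consists of the types of its boxes at their nodes, together with the relative order of its $g$ intervals on each axis, equalities included.

THEOREM 1. *Let $1\le k\le K$. The live $k$-cells have $m^{O(g)}$ types. Among the live $k$-cells of its type, the one containing $X^*$ has the greatest bottom plan.*

Two lemmas are required.

LEMMA 2. *Suppose the $k$-boxes $B$ and $B+t$ have the same type at $u$. For $x\in B$, we have $a\cdot x\le\beta_u$ if and only if $a\cdot(x+t)\le\beta_u$. The difference $\Phi_u(x+t)-\Phi_u(x)$ is constant over these $x$.*

PROOF. Let $e$ be the top of $B$. We treat each leaf $v$ of $u$ separately. Since $H_k\in\Gamma$, the inequality

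$$a\cdot e+H_k\le b_v\tag{3}$$

holds for both boxes or for neither.

Suppose it holds for neither. Then $a\cdot e$ and $a\cdot(e+t)$ have the same class. If $y\ge x$ and $a\cdot y\le b_v$, then $w=y-e$ satisfies $w\ge-2h_k$ and $a\cdot w<H_k$. By (2), $|w_1|\le9h_{k1}$. Thus $a\cdot w\in\Gamma$, and so $a\cdot(y+t)\le b_v$. The argument is reversible. Hence $G_v(x)$ is defined exactly when $G_v(x+t)$ is, and they differ by $c_v\cdot t$.

Now suppose (3) holds for both boxes, so that $G_v$ is defined throughout them. Of $z_{k-1}$ and $z_k$, let $d$ have even index and $f$ odd index. Then $a\cdot d\ge0\ge a\cdot f$.

*Case 1: $c_v\cdot d\le0$.* We can subtract $d$ from an optimal $y$ until $y_2<x_2+h_{k2}$, and then raise $y_1$ as far as possible. Therefore

$$
G_v(x)=\max_{x_2\le j<x_2+h_{k2}}\left(c_{v1}\left\lfloor\frac{b_v-a_2j}{a_1}\right\rfloor+c_{v2}j\right),
$$

all these choices being feasible by (3). For $j=e_2+s$, the floor equals

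$$
\max\{w_1\in\mathbb Z:\theta_2+a_1w_1+a_2s\le b_v\}-\lfloor a_2e_2/a_1\rfloor.
$$

As $|s|\le2h_{k2}$, the first term depends only on $s$ and the class of $\theta_2$. Hence $G_v(x+t)-G_v(x)$ is constant.

*Case 2: $c_v\cdot f\ge0$.* Add $f$ instead of subtracting $d$, and interchange the axes.

*Case 3: $c_v\cdot d>0>c_v\cdot f$.* Let $y$ be optimal for $x$, and suppose its slack is at least $r_{k-1}$. Then $y+d$ and $y-f$ fit and are more profitable, so neither is $\ge x$. This gives $y+(1,1)\le x+h_k$. By (3), $y+(1,1)$ fits, and it is more profitable than $y$, a contradiction.

The slack is therefore less than $r_{k-1}$, and both coordinates of $y$ are $k$-marks. Thus $y\ge e$ and $G_v(x)=G_v(e)$. So $G_v$ is constant on $B$, and likewise on $B+t$. □

LEMMA 3. *The $k$-boxes whose bottom has weight at most $\beta_u$ have $O(m^5)$ types at $u$.*

PROOF. Let $e$ be the top of such a box. Choose a leaf $v$ and a point $y$ witnessing that $e_2$ is a mark, and choose $v',y'$ for $e_1$. Fix $v$ and $v'$, which can be done in $m^2$ ways.

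Since $\theta_2\equiv a\cdot y\pmod{a_1}$, the number $\theta_2$ lies in one of two fixed runs of at most $r_{k-1}$ integers. It thus has $O(m)$ possible classes. The same holds for $\theta_1$.

For $0\le s\le2h_{k2}$, the integer $e_2-s$ is a mark exactly when some leaf capacity lies in

$$[\theta_2+a\cdot w,\ \theta_2+a\cdot w+r_{k-1})$$

for some $w$ with $w_2=-s$. Both $a\cdot w$ and $a\cdot w+r_{k-1}=a\cdot(w\pm z_{k-1})$ belong to $\Gamma$. Hence the class of $\theta_2$ determines the side length, except for the single interval beginning at zero. The other axis is similar.

If the box is not far, then $-2H_k\le\beta_u-a\cdot e<H_k$. The weight of $y-y'$ is within $r_{k-1}$ of $b_v-b_{v'}$. Its first coordinate is

$$y_1-e_1=(a\cdot y-a\cdot e)/a_1,$$

which by (2) lies in a fixed range of length at most $10h_{k1}$. Lemma 1(a) leaves $O(1)$ values for $y-y'$. For each of them, $a\cdot e=a\cdot y-a_1(y_1-e_1)$ lies in a fixed run of $r_{k-1}$ integers, and so has $O(m)$ possible classes. □

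PROOF OF THEOREM 1. The count follows from Lemma 3, since there are at most $g^g$ orders on each axis and $g\le m$.

Let $C$ contain $X^*$, and let $C+t$ be another live cell of the same type. Equal intervals are translated equally, and unequal intervals retain their order. By Lemma 2, translation by $t$ therefore preserves feasibility and changes $\Phi$ by a constant. It lowers $X^*$ in our ordering, so it lowers the bottom plan as well. □

## 3. *The Algorithm*

Algorithm 1 runs through the Euclidean algorithm backward, keeping one cell of each type. Here $e_u$ denotes the top of the box that the current cell $C$ prescribes for $u$.

ALGORITHM 1

(1) Start with a list containing the unique $(K+1)$-cell.

(2) For $k=K,K-1,\ldots,1$, perform (i)–(iii).

- (i) Replace each listed cell $C$ by all $k$-cells obtainable as follows. Take the $2g$ pairs $(u,i)$ in any order. For each in turn, choose a $k$-interval on axis $i$ containing an integer $j$ that satisfies one of these conditions:
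  - (A) $j<h_{ki}$, or $e_{ui}-h_{ki}<j\le e_{ui}$.
  - (B) $|j-j'|<h_{ki}$ for some $j'$ in an interval already chosen on axis $i$.
  - (C) $0\le\beta_u-a_ij-a_{3-i}j'<H_k$ for some $j'$ in the interval already chosen for $(u,3-i)$.
- (ii) Discard the cells that are not live.
- (iii) Of each type, keep only the cell with the greatest bottom plan.

(3) For each remaining cell, form the plans with $X_{u1}=e_{u1}$ and $X_{u2}\in\{0,e_{u2}\}$ for all $u$. Output the greatest feasible plan so formed.

*Remarks.* By (2), conditions (A)–(C) confine $j$ to $O(g)$ runs of $O(h_{ki})$ consecutive integers. Each run meets $O(m)$ intervals. Thus a cell is replaced by at most $(2g)!\,O(gm)^{2g}=m^{O(g)}$ cells, however large the partial quotients are.

Finding the next or previous mark of a leaf is an integer program in two unknowns. Finding the largest member of $\Gamma$ not exceeding $b_v-\theta$ takes two such programs, and doing so for all leaves identifies the class of $\theta$. Intervals and types can therefore be computed in polynomial time [10].

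THEOREM 2. *For $n=2$, Algorithm 1 solves (1) in time $m^{O(g)}$ times a polynomial in the length of the input.*

The next two lemmas use the fact that $X^*$ cannot be the midpoint of two other optimal plans. Hayes and Larman [5] use the same principle for the vertices of the knapsack polytope.

LEMMA 4. *If the $(k+1)$-cell $C$ contains $X^*$, then step (2)(i) produces from $C$ the $k$-cell containing $X^*$.*

PROOF. Form a graph on the pairs $(u,i)$. Join $(u,i)$ to $(u',i)$ if $|X^*_{ui}-X^*_{u'i}|<h_{ki}$. Join $(u,1)$ to $(u,2)$ if $\beta_u-a\cdot X^*_u<H_k$. It suffices to show that every component contains a pair for which $j=X^*_{ui}$ satisfies (A). The other pairs can then be reached by (B) and (C).

Suppose that a component $S$ has no such pair. Define $D_{ui}=z_{ki}$ for $(u,i)\in S$, and $D_{ui}=0$ otherwise. Then $D\ne0$. The plans $X^*\pm D$ are nonnegative. They satisfy the order constraints because coordinates on the same axis that move differently are at least $h_{ki}$ apart.

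Let $v$ be a leaf of $u$, and let $y$ attain $G_v(X_u^*)$. We find a vector $D_v$ such that $y\pm D_v$ fit in $b_v$ and $y\pm D_v\ge X_u^*\pm D_u$.

- If neither pair of $u$ lies in $S$, take $D_v=0$.
- Suppose both lie in $S$. If the slack of $y$ is at least $r_k$, take $D_v=z_k$. Otherwise both coordinates of $y$ are $(k+1)$-marks. Then $y\ge e_u\ge X_u^*+h_k$, and we take $D_v=0$.
- Suppose only $(u,2)$ lies in $S$, so that $a\cdot X_u^*+H_k\le b_v$. If $y_2\ge X_{u2}^*+h_{k2}$, take $D_v=0$. Otherwise raise $y_1$ as far as possible. This keeps $y$ optimal and gives $y_1\ge X_{u1}^*+h_{k1}$. Since $X_{u2}^*\le y_2<e_{u2}$, the number $y_2$ is not a $(k+1)$-mark. The slack is thus at least $r_k$, and we take $D_v=z_k$.
- The case in which only $(u,1)$ lies in $S$ is symmetric.

It follows that $X^*\pm D$ are feasible and that $\Phi(X^*+D)+\Phi(X^*-D)\ge2\Phi(X^*)$. Both are therefore optimal, and one is lexicographically greater than $X^*$, a contradiction. □

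LEMMA 5. *Every $X_{u1}^*$ is a 1-mark, and every $X_{u2}^*$ is zero or a 1-mark.*

PROOF. Since $r_0=a_2$, every integer is a 1-mark on axis 1. Suppose that $j=X_{u2}^*$ is positive and is not a 1-mark on axis 2. Extend $X^*$ optimally to the leaves. Every leaf with second coordinate $j$ has slack at least $a_2$. We can therefore change all second coordinates equal to $j$ to $j+1$, or all of them to $j-1$. This gives the same contradiction as before. □

PROOF OF THEOREM 2. By Lemma 4 and Theorem 1, the list after round $k$ includes the $k$-cell containing $X^*$. By Lemma 5, step (3) finds $X^*$. The leaves are then filled separately. There are $O(1+\log a_2)$ rounds. By Theorem 1 and the remarks, each handles $m^{O(g)}$ cells in polynomial time apiece. □

COROLLARY 1. *Problem (1) with two variables and two stages can be solved in polynomial time.*

PROOF. Here $g=1$. □

## 4. *Three Stages or Three Variables*

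We now consider the problem of deciding whether the optimum of (1) reaches a given integer. It clearly belongs to NP.

THEOREM 3. *The problem is NP-complete for two variables and three stages, even if both weights are Fibonacci numbers and only the root has more than one child.*

THEOREM 4. *The problem is NP-complete for three variables and two stages.*

Both reductions store binary choices in the number of items of the second kind packed at the root. The encoding is a sparse form of Ostrowski's numeration [11].

Let $q_{-1}=0$, $q_0=1$, and $q_{i+1}=3q_i-q_{i-1}$. These are the Fibonacci numbers $0,1,3,8,21,\ldots$. They satisfy $q_{i+1}\ge\frac52q_i$ and $q_i^2-q_{i-1}q_{i+1}=1$, so consecutive terms are coprime. For an integer $L\ge1$ to be chosen later, put

$$
a=(q_{L+1},q_L),\qquad d_i=(-q_{i-1},q_i),\qquad \pi_i=(q_i,q_{i-1}),\qquad s_i=q_{L-i}.
$$

The recurrence gives $a\cdot d_i=s_i$ for $0\le i\le L+1$. For $0\le i\le L$ we have $\pi_i\cdot d_i=0$, $\pi_i\cdot d_{i+1}=-1$, and

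$$
a_1(\pi_i\cdot w)=q_i(a\cdot w)-s_iw_2\qquad(w\in\mathbb Z^2).\tag{4}
$$

LEMMA 6. *Let $0\le i\le L$. If $w\in\mathbb Z^2$ is nonzero, $a\cdot w<s_i$, and $w_2>-q_i$, then $\pi_i\cdot w<0$. In particular, only $w=0$ satisfies both $|a\cdot w|<s_i$ and $|w_2|<q_i$.*

PROOF. Applying (4) to $d_{i+1}$ gives $a_1=s_iq_{i+1}-q_is_{i+1}>2q_is_i$. For the given $w$, the right side of (4) is less than $2q_is_i$, so $\pi_i\cdot w\le0$. Equality would make $w$ a nonzero integer multiple of $d_i$, which the hypotheses exclude. For the last assertion, apply the first to $w$ and $-w$. □

Give the root capacity $b_0=a_1a_2-1$, and write its contents as $x=(x_1,j)$. The possible values of $j$ are $0,\ldots,a_1-1$.

Consider some subtrees attached to the root, together with a term added to the root's profit vector. We say that they *realize* $F$ if their best total profit, given $x$, is $F(x)$ plus a known constant. Sums and nonnegative integer multiples of realized functions are realized.

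To *impose* a condition, we add a realized integer function that is greatest exactly where the condition holds. We give it a multiplier exceeding twice the sum of $b_v\|c_v\|_1$ over the rest of the instance. This multiplier has polynomial length.

LEMMA 7. *Let $\psi$ be a given integer combination of indicator functions of cyclic intervals modulo $a_1$. If $F(0)$ is given and $F(j+1)-F(j)=\psi(a_2j)$, then $F(j)$ can be realized in polynomial time by attaching only leaves.*

PROOF. Take a leaf with profit $\pi_i$, $0\le i\le L$, and capacity $b\ge2a_1a_2$. Its constraint $y_1\ge x_1$ can be ignored. Indeed, subtracting multiples of $d_i$ gives $j\le y_2<j+q_i$, after which the largest $y_1$ that fits is at least $x_1$.

For each integer $p$, the integer points with $\pi_i\cdot y=p$ form a progression with difference $d_i$. Among those that fit, the one with largest second coordinate is the unique point $y(p)$ with slack in $[0,s_i)$. The difference $y(p-1)-y(p)$ is $d_{i+1}$ or $d_{i+1}-d_i$. Thus $y(p)_2$ strictly decreases as $p$ increases.

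The leaf earns $\max\{p:y(p)_2\ge j\}$. When $j$ increases by one, this falls by one if $(b-a_2j)\bmod a_1<s_i$, and is otherwise unchanged. By choosing $b$ modulo $a_1$, we obtain the case in which $-\psi$ is the indicator of any interval of length $s_i$.

Since $s_L=1$ and consecutive terms of $a_1,s_0,\ldots,s_L$ have ratio at most 3, every interval splits greedily into $O(L)$ intervals of these lengths. The root profit $(0,1)$ gives $\psi=1$. Finally, the indicator of an interval is 1 minus the indicator of its complement, so both signs are available. The additive constant is found by evaluating at $j=0$. □

Let $t_1,\ldots,t_N\in\mathbb Z^2$ have positive second coordinates $Q_l$ and positive weights $S_l=a\cdot t_l$. Write $Q_{<l}$, $Q_{\le l}$, $S_{>l}$, and $S_{\ge l}$ for the corresponding partial sums. Call the sequence *separated* if, for each $l$, we have $Q_{<l}<Q_l$ and there is an index $i$, $0\le i\le L$, with

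$$Q_{\le l}<q_i,\qquad S_{>l}<s_i.\tag{5}$$

For $\xi\in\{0,1\}^N$, put $j(\xi)=\sum_l\xi_lQ_l$.

LEMMA 8. *For a separated sequence, one can impose the condition that $j=j(\xi)$ for some $\xi$. On these values of $j$, one can realize any integer affine function of $\xi$. Both constructions take polynomial time and attach only leaves.*

PROOF. Say that a pair of integers $(\sigma,\tau)$ *represents* $j$ if $a_2j\equiv a_2\sigma+\tau\pmod{a_1}$. Let $R_l=[0,Q_{\le l}]\times[0,S_{>l}]$. Two representations in $R_l$ give a vector $w$ with $w_2=\sigma-\sigma'$ and $a\cdot w=\tau'-\tau$. By (5) and Lemma 6, they coincide.

For $\varepsilon\in\{0,1\}$, let $\chi_{l\varepsilon}(j)$ count the representations in $R_l$ with $\varepsilon Q_l\le\sigma\le\varepsilon Q_l+Q_{<l}$. The two ranges are disjoint, so $\chi_{l0}+\chi_{l1}\le1$. If $I$ is the indicator of $[0,S_{>l}]$ modulo $a_1$, then

$$\chi_{l\varepsilon}(j)=\sum_\sigma I(a_2(j-\sigma)).$$

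Its difference in $j$ telescopes to two indicators. Hence Lemma 7 realizes both $\chi_{l\varepsilon}$ and $-\chi_{l\varepsilon}$.

Since $a_2Q_i\equiv S_i\pmod{a_1}$, the pair $\left(\sum_{i\le l}\xi_iQ_i,\ \sum_{i>l}\xi_iS_i\right)$ represents $j(\xi)$. Thus $\chi_{l1}(j(\xi))=\xi_l$ and $\chi_{l0}(j(\xi))=1-\xi_l$. This gives the affine functions.

Conversely, suppose that $\chi_{l\xi_l}(j)=1$ for every $l$, with representation $(\sigma_l,\tau_l)$. Then $\sigma_1=\xi_1Q_1$. For $l>1$, the pair $(\sigma_l-\xi_lQ_l,\ \tau_l+\xi_lS_l)$ lies in $R_{l-1}$ and represents $j$, so $\sigma_l=\sigma_{l-1}+\xi_lQ_l$. Since $\tau_N=0$, we get $a_2j\equiv a_2j(\xi)\pmod{a_1}$, and hence $j=j(\xi)$. The condition is therefore imposed by $\sum_l(\chi_{l0}+\chi_{l1})$. □

A third stage supplies products of the $\xi_l$. Take $L=2N+1$ and $t_l=d_{2l}$. This sequence is separated, and (5) holds with $i=2l+1$ for $0\le l\le N$.

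LEMMA 9. *For this sequence and $1\le l<k\le N$, the function*

$$P_{lk}=-\xi_k\sum_{l\le i<k}\gamma_{li}\xi_i,\qquad \gamma_{li}=-\pi_{2l-1}\cdot d_{2i},$$

*can be realized on the values $j(\xi)$ in polynomial time, by attaching leaves and one path of two nodes. Moreover, $\gamma_{ll}=1$.*

PROOF. Put

$$Z=(2a_2,0)+\sum_{i<l}t_i,\qquad Z'=Z+t_k+\Bigl(0,\sum_{l\le i<k}Q_i\Bigr).$$

Give the root a child $u$ with capacity $b_u=a\cdot Z+S_{\ge l}$ and profit $\pi_{2l-1}$. Give $u$ a child $v$ with capacity $a\cdot Z'+S_{>k}$ and profit $W\pi_{2k+1}$, where $W=1+b_u\|\pi_{2l-1}\|_1$. For $j=j(\xi)$, set

$$T=\sum_{i>k}\xi_it_i,\qquad U=\sum_{l\le i<k}\xi_it_i.$$

We claim that

$$y=Z+t_k+T+\xi_kU,\qquad y'=Z'+T$$

are optimal contents for $u$ and $v$.

By (5), their slacks lie in $[0,s_{2l-1})$ and $[0,s_{2k+1})$, respectively. We have $y\le y'$, since each $t_i$ has negative first coordinate. We also have

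$$0\le y_2-j\le y_2'-j\le Q_{\le k}<q_{2k+1}<a_1,$$

where the first inequality uses $Q_k>Q_{<k}$ when $\xi_k=0$. Since $b_u\ge2a_1a_2$, the point $(x_1,y_2)$ fits at $u$. The slack of $y$ is less than $a_1$, so $y_1\ge x_1$. The pair $y,y'$ is thus feasible.

By Lemma 6, every other admissible point at $v$ has a smaller product with $\pi_{2k+1}$ than $y'$ has. The choice of $W$ therefore forces $y'$.

Now let $y+w$ be a competitor at $u$, so that $a\cdot w<s_{2l-1}$. If $\xi_k=1$, then $y_2-j\le Q_{<l}<q_{2l-1}$. Hence $w_2>-q_{2l-1}$, and by Lemma 6 there is no gain. If $\xi_k=0$, then $y_1=y_1'$, so $w_1\le0$. In that case there is no gain when $w_2\le0$, and Lemma 6 applies when $w_2>0$. This proves the claim.

The profit of the path is an integer affine function of $\xi$ plus $\xi_k(\pi_{2l-1}\cdot U)=P_{lk}$. Lemma 8 cancels the affine part. Finally, $\gamma_{ll}=-\pi_{2l-1}\cdot d_{2l}=1$. □

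PROOF OF THEOREM 3. We reduce from the independent set problem, which is NP-complete [9]. For a graph on vertices $1,\ldots,\nu$, the largest size of an independent set is the maximum of

$$\sum_i\eta_i-\sum_{\{i,k\}\text{ an edge}}\eta_i\eta_k\tag{6}$$

over $\eta\in\{0,1\}^\nu$. Take $N=2\nu$, and suppose for the moment that

$$\xi_{2i}=\eta_i,\qquad \xi_{2i-1}=1-\eta_i\qquad(1\le i\le\nu).\tag{7}$$

For $i<k$, let $A_{ik}=\sum_{p=2i}^{2k-2}\gamma_{2i,p}\xi_p$. Under (7), this is $\eta_i$ plus an integer affine function of $\eta_{i+1},\ldots,\eta_{k-1}$, and

$$P_{2i,2k}=-\eta_kA_{ik},\qquad P_{2i,2k-1}=\eta_kA_{ik}-A_{ik}.$$

By Lemmas 8 and 9, both signs of $\eta_kA_{ik}$ are available. For fixed $k$, the $A_{ik}$ form a triangular system with unit diagonal. Hence $\eta_i\eta_k$ is an integer combination of $\eta_k$ and the functions $\eta_kA_{pk}$. By Cramer's rule, its coefficients have polynomial length. We can thus realize a function that agrees with (6) whenever (7) holds.

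The function $\xi_{2i-1}+\xi_{2i}+2P_{2i-1,2i}$ equals 1 when its two bits differ and 0 otherwise. The sum of these functions imposes (7) among the values $j(\xi)$. Last, we impose by Lemma 8 that $j$ is one of these values.

The optimum of the resulting instance is the maximum of (6) plus a known constant. Its tree and weights have the stated form. □

PROOF OF THEOREM 4. We reduce from the NP-complete problem [9] of deciding whether some subset of the positive integers $\alpha_1,\ldots,\alpha_N$ has sum $A$. We may assume $0\le A<M$, where $M=1+\sum_l\alpha_l$.

Let $\lambda=\lceil\log_2(4M)\rceil$, $k_l=(2\lambda+1)l$, and $L=k_{N+1}$. Since $s_{k_l}$ and $s_{k_l+1}$ are coprime, the Euclidean algorithm finds $\mu_l,\mu_l'\in\{1,\ldots,M\}$ such that

$$t_l=\mu_ld_{k_l}+\mu_l'd_{k_l+1}\qquad\text{has weight}\qquad S_l\equiv\alpha_l\pmod M.$$

We have $Q_{\le l}<4Mq_{k_l+1}$ and $S_{>l}<4Ms_{k_{l+1}}$. Thus (5) holds with $i=k_l+\lambda+1=k_{l+1}-\lambda$. For $l<N$ we also have $q_i\le Q_{l+1}$, so the sequence is separated. The same estimate gives $\sum_lS_l<a_1$.

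Introduce a third kind of item, of weight $M$. Attach a leaf with profit $(0,0,M)$ and a capacity $b\ge b_0$ satisfying $b\equiv a_1(a_2-1)+A\pmod M$. Add $(a_1,a_2,0)$ to the profit of the root. Together these earn

$$b-\bigl((b-a_1x_1-a_2j)\bmod M\bigr).\tag{8}$$

The third item has profit zero at every other node. We may assume it absent from those nodes, so Lemmas 7 and 8 still apply.

Impose that $j=j(\xi)$ for some $\xi$, and that $x_1$ is as large as possible. For the second condition use the function $x_1-\lfloor(b_0-a_2j)/a_1\rfloor$, whose second term is realized by Lemma 7. Since $b_0=a_1a_2-1$, the weight packed at the root is then

$$a_1(a_2-1)+\sum_l\xi_lS_l.$$

Consequently (8) equals $b$ exactly when $\sum_l\xi_l\alpha_l\equiv A\pmod M$. By the choice of $M$, this means $\sum_l\xi_l\alpha_l=A$. □

COROLLARY 2. *Fix the number $n$ of variables and the number $s$ of stages. Problem (1) can be solved in polynomial time if $n=1$, if $s=1$, or if $n=s=2$. In every other case its decision version is NP-complete.*

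PROOF. For $n=1$, replace each capacity constraint by $X_v\le\lfloor b_v/a_1\rfloor$. The resulting system is totally unimodular. The case $s=1$ follows from [10], and the case $n=s=2$ is Corollary 1. The other cases follow from Theorems 3 and 4 by adding items too heavy to fit, and nodes of zero profit and ample capacity. □

## 5. *Concluding Remarks*

One continued fraction suffices to coordinate arbitrarily many two-variable knapsacks with common weights, provided that the number of inner nodes is fixed. Unless P = NP, no polynomial-time method does the same for three variables.

The reductions must use large numbers, since dynamic programming over the weight already packed solves (1) in pseudopolynomial time. They also use profit vectors that differ in direction from node to node. We do not know whether Theorems 3 and 4 remain true when all $c_v$ are nonnegative multiples of one vector. Nor do we know whether the exponent of $m$ in Theorem 2 can be made independent of $g$, at the cost of a factor depending only on $g$.
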